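# ERROR ESTIMATES UNIFORM IN THE COST PARAMETER FOR ELLIPTIC CONTROL PROBLEMS IN MEASURE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributed elliptic control problem with measure-valued controls is discretized by nodal Dirac measures and Lagrange finite elements on quasi-uniform meshes of a convex domain in two or three dimensions. The errors in the optimal state and the optimal value are bounded in terms of the smoothness of the desired state alone, with a constant independent of the cost parameter. For desired states in $H^1_0$, the $L^2$ error of the state is $O(h|\log h|^{1/2})$ for linear elements, and $O(h)$ for elements of higher degree on convex polytopes. The optimal values converge with the squares of these rates. A two-dimensional example on a particular family of meshes shows that for linear elements the logarithm cannot be reduced, even for a fixed cost parameter and a smooth desired state.

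**Key words.** measure controls, sparsity, finite elements, parameter-robust error estimates, lower bounds

**AMS subject classifications.** 49M25, 49K20, 65N15, 65N30

## 1. Introduction.

We study the discretization error for the problem

$$\min_{u\in\mathcal M(\Omega)} J(u)=\frac12\|y-y_d\|_{L^2(\Omega)}^2+\alpha\|u\|_{\mathcal M(\Omega)},\tag{1.1}$$

in which the state $y$ is determined by

$$Ay:=-\Delta y+c_0y=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma=\partial\Omega.\tag{1.2}$$

Here $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded convex domain, $0\le c_0\in L^\infty(\Omega)$, $y_d\in L^2(\Omega)$, $\alpha>0$, and $\mathcal M(\Omega)=C_0(\Omega)^*$.

Problem (1.1) was analyzed in [5]. Casas, Clason, and Kunisch [3] discretized it by linear elements and Dirac measures at the nodes. With $\kappa=2-n/2$, they proved the orders $h^{\kappa}$ for the optimal value and $h^{\kappa/2}$ for the state, assuming $y_d\in L^4(\Omega)$ if $n=2$ and $y_d\in L^{8/3}(\Omega)$ if $n=3$. The best a priori estimates known to us are those of Pieper and Vexler [13]. For $n=3$ and $y_d\in L^3(\Omega)$ they obtain the order $h^{1/2}$ for the state, up to a logarithm. For bounded $y_d$ they obtain, in both dimensions, the order $h|\log h|^\gamma$ with an exponent $\gamma\ge1$. See also [4] for the related problem with state constraints and [9] for a posteriori estimates.

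The arguments in [3], [13] multiply a maximum norm error by the total variation of the optimal control. The a priori bound for the latter is $\|y_d\|^2_{L^2(\Omega)}/(2\alpha)$, so the estimates deteriorate as $\alpha\to0$, which is the regime of accurate tracking.

Our main result, Theorem 4.1, removes the dependence on $\alpha$. On quasi-uniform meshes, the continuous and discrete solutions satisfy

$$\|\bar y-\bar y_h\|_{L^2(\Omega)}^2+|J(\bar u)-J_h(\bar u_h)|\le C\inf_{g\in H^1_0(\Omega)}\Big\{\|y_d-g\|_{L^2(\Omega)}^2+h^2\ell_h\|\nabla g\|^2_{L^2(\Omega)}\Big\}$$

with $C$ independent of $\alpha$, $y_d$, and $h$. Here $\ell_h=|\log h|$ for the scheme of [3], and $\ell_h=1$ for elements of degree at least two on a convex polytope. Nothing is assumed about the support of $\bar u$.

For $y_d\in H_0^1(\Omega)$, bounded or not, the state error is thus $O(h\ell_h^{1/2})$. This is an improvement also for fixed $\alpha$: for unbounded data of this class in three dimensions, the exponents given by [3] and [13] are $1/4$ and $1/2$. For fixed $\alpha$, smoothness of $y_d$ is needed only near the set where the adjoint state has modulus $\alpha$. For data that have higher integrability but no smoothness, our theorem does not replace the estimates of [3], [13]. Indeed, no bound uniform in $\alpha$ can be smaller than the best approximation error of $y_d$.

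The main step of the proof is the construction of an admissible discrete adjoint state. We smooth the exact adjoint state, apply the Ritz projection, and remove the overshoot by a spatially varying correction whose norms do not depend on $\alpha$. Several ingredients have known origins. The resolvent argument of section 2 goes back to [1]. Smoothing of minimizers was used for total variation denoising in [16]. The local finite element estimates follow [15], [8], and our use of Harnack's inequality is familiar from the obstacle problem [2].

Section 2 contains the optimality conditions and an energy estimate for the optimal state. Section 3 describes the discretization and constructs the correction. The error estimates are proved in section 4, and their sharpness is examined in section 5.

## 2. Optimality conditions and regularity.

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(\Omega)$, and $\|\cdot\|_B$ for the norm of $L^2(B\cap\Omega)$. Functions in $H^1_0(\Omega)$ are extended by zero. Let

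$$a(v,w)=(\nabla v,\nabla w)+(c_0v,w),\qquad \|v\|_a^2=a(v,v),\qquad V=H^2(\Omega)\cap H^1_0(\Omega).$$

Since $\Omega$ is convex, $\|\Delta z\|$ and $\|Az\|$ are equivalent to $\|z\|_{H^2}$ on $V$ [10]. The solution $y=Su\in L^2(\Omega)$ of (1.2) is defined by $(y,Az)=\langle u,z\rangle$ for all $z\in V$.

Problem (1.1) has a unique solution $\bar u$. With $\bar y=S\bar u$ and $\bar\varphi=S(\bar y-y_d)\in V$, it satisfies

$$\|\bar\varphi\|_\infty\le\alpha,\qquad \alpha\|\bar u\|_{\mathcal M}+\langle\bar u,\bar\varphi\rangle=0;\tag{2.1}$$

see [3, Theorem 2.1]. By convexity these conditions are also sufficient. They imply $\operatorname{supp}\bar u\subset\{|\bar\varphi|=\alpha\}$.

For $t>0$ let $G_t=(I+tA)^{-1}:L^2(\Omega)\to V$. The maximum principle and the spectral theorem give

$$\|G_tv\|_\infty\le\|v\|_\infty,\qquad\|G_tv\|_a\le\|v\|_a,\qquad\|v-G_tv\|\le t^{1/2}\|v\|_a,\tag{2.2}$$

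for $v\in L^\infty(\Omega)$ in the first inequality and $v\in H^1_0(\Omega)$ in the others.

**THEOREM 2.1.** *If $y_d\in H^1_0(\Omega)$, then $\bar y\in H^1_0(\Omega)$ and, for every $\alpha>0$,*

$$\|\bar y\|_a^2+\|\bar y-y_d\|_a^2\le\|y_d\|_a^2.$$

*Proof.* Put $f=\bar y-y_d$. Since $AG_t\bar\varphi=G_tf$, (2.1) and (2.2) yield

$$0\le\alpha\|\bar u\|_{\mathcal M}+\langle\bar u,G_t\bar\varphi\rangle=\langle\bar u,G_t\bar\varphi-\bar\varphi\rangle=(\bar y,G_tf-f).\tag{2.3}$$

The operator $A_t=(I-G_t)/t$ is self-adjoint and nonnegative, and (2.3) says that $(A_t\bar y,f)\le0$. As $y_d=\bar y-f$, it follows that

$$(A_t\bar y,\bar y)+(A_tf,f)\le(A_ty_d,y_d).$$

For $t\downarrow0$, $(A_tv,v)$ increases to $\|v\|_a^2$ if $v\in H^1_0(\Omega)$ and to $\infty$ otherwise. ∎

In the situation of this theorem, approximation by functions in $C_c^\infty(\Omega)$ gives

$$\langle\bar u,v\rangle=a(\bar y,v)\qquad\forall v\in H^1_0(\Omega)\cap C_0(\Omega).\tag{2.4}$$

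## 3. Approximation of (1.1).

Let $\{\mathcal T_h\}$, $h<1/3$, be a shape-regular, quasi-uniform family of conforming simplicial meshes, where $h$ is the largest element diameter. The mesh covers $\Omega_h\subset\Omega$, its boundary vertices lie on $\Gamma$, and all points of $\Omega\setminus\Omega_h$ are assumed to be within distance $Ch^2$ of $\Gamma$. Let $Y_h\subset H^1_0(\Omega)$ consist of the continuous piecewise polynomials of degree at most $k$ that vanish outside $\Omega_h$. We treat two cases:

- **(L)** $k=1$. We set $\ell_h=|\log h|$.
- **(H)** $k\ge2$, and $\Omega=\Omega_h$ is a convex polytope. We set $\ell_h=1$.

Unless stated otherwise, constants depend only on $\Omega$, $c_0$, $k$, and the constants of the mesh family.

For $\mu\in\mathcal M(\Omega)$, define $S_h\mu\in Y_h$ by $a(S_h\mu,v_h)=\langle\mu,v_h\rangle$ for all $v_h\in Y_h$. Let $D_h$ be the span of the Dirac measures at the interior Lagrange nodes. The discrete problem is

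$$\min_{\mu\in D_h}J_h(\mu)=\frac12\|S_h\mu-y_d\|^2+\alpha\|\mu\|_{\mathcal M}.\tag{3.1}$$

Since $S_h:D_h\to Y_h$ is bijective, it has a unique solution $\bar u_h$, with state $\bar y_h=S_h\bar u_h$. In case (L) this is the control of [3, Theorem 3.2]. The control space in case (H) is the one suggested in [3, Remark 3.4]. At every node $p$, the discrete adjoint state $\bar\varphi_h=S_h(\bar y_h-y_d)$ satisfies

$$|\bar\varphi_h(p)|\le\alpha,\qquad\bar\varphi_h(p)=\mp\alpha\ \text{ if }\pm\bar u_h(\{p\})>0.\tag{3.2}$$

Let $\Pi_h$ be the Lagrange interpolation onto $Y_h$, and let $I_h$ be the piecewise linear interpolation at the vertices. Let $R_h:H^1_0(\Omega)\to Y_h$ be the Ritz projection of the Laplacian. For $P\in\{\Pi_h,I_h,R_h,S_hA\}$ we have the standard estimates

$$\|z-Pz\|+h\|\nabla(z-Pz)\|+h^{n/2}\|z-Pz\|_\infty\le Ch^2\|z\|_{H^2}\qquad\forall z\in V.\tag{3.3}$$

By duality, $\|v-R_hv\|\le Ch\|\nabla v\|$ and $\|S\mu-S_h\mu\|\le Ch^\kappa\|\mu\|_{\mathcal M}$.

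Two identities, valid for $\mu\in\mathcal M(\Omega)$ and $z\in V$, will be used repeatedly:

$$J_h(\mu)-J(\bar u)=\tfrac12\|S_h\mu-\bar y\|^2+\alpha\|\mu\|_{\mathcal M}+(S_h\mu,A\bar\varphi),\tag{3.4}$$

$$(S_h\mu,Az)=\langle\mu,R_hz\rangle+(c_0S_h\mu,z-R_hz).\tag{3.5}$$

The first follows by expanding the square and using $\alpha\|\bar u\|_{\mathcal M}=-(\bar y,A\bar\varphi)$. The second follows from the definitions of $S_h$ and $R_h$.

As $\alpha\to0$, the support of $\bar u$ may approach $\Gamma$, so we need pointwise estimates up to the boundary. The interior version of the next lemma is contained in [15]. A *cutoff at scale $\rho$* is a smooth function $0\le\eta\le1$ with $|\nabla^j\eta|\le C\rho^{-j}$ for $j\le k+1$.

**LEMMA 3.1.** *Let $x\in\Omega$, $\rho\ge8h$, and write $B_r=B_r(x)$. Let $v$ be continuous and piecewise polynomial of degree at most $k$ on $\mathcal T_h$, and suppose that $v\in Y_h$ or $B_\rho\subset\Omega_h$. If $(\nabla v,\nabla\chi_h)=0$ for all $\chi_h\in Y_h$ vanishing outside $B_\rho$, then*

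$$\|\nabla v\|_{B_{\rho/2}}\le C\rho^{-1}\|v\|_{B_\rho},\qquad\|v\|_{L^\infty(B_{\rho/8})}\le C\rho^{-n/2}\|v\|_{B_\rho}.$$

*Proof.* For a cutoff $\eta$ at scale $\rho$, an element $T$, and a polynomial $p$ of degree at most $k$, the superapproximation estimates

$$\begin{aligned}\|\nabla(\eta p-\Pi_h(\eta p))\|_T&\le Ch\big(\rho^{-1}\|\nabla p\|_T+\rho^{-2}\|p\|_T\big),\\ \|\nabla(\eta^2p-\Pi_h(\eta^2p))\|_T&\le Ch\big(\rho^{-1}\|\nabla(\eta p)\|_T+\rho^{-2}\|p\|_T\big)\end{aligned}$$

hold. The first is classical, and the second is [8, Theorem 2.1].

Take $\eta=1$ on $B_{\rho/2}$ with support in $B_{3\rho/4}$. By the hypothesis and the inverse inequality,

$$\begin{aligned}\|\nabla(\eta v)\|^2&=(\nabla v,\nabla(\eta^2v-\Pi_h(\eta^2v)))+\|v\nabla\eta\|^2\\&\le C\rho^{-1}\|v\|_{B_\rho}\|\nabla(\eta v)\|+C\rho^{-2}\|v\|_{B_\rho}^2.\end{aligned}$$

This gives the first assertion.

Next take $\eta=1$ on $B_{\rho/4}$ with support in $B_{\rho/3}$, and put $w_h=\Pi_h(\eta v)\in Y_h$. For $\chi_h\in Y_h$,

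$$\begin{aligned}(\nabla w_h,\nabla\chi_h)={}&(\nabla(w_h-\eta v),\nabla\chi_h)+(\nabla v,\nabla(\eta\chi_h-\Pi_h(\eta\chi_h)))\\&-(2\nabla\eta\cdot\nabla v+v\Delta\eta,\chi_h).\end{aligned}$$

By superapproximation, the inverse inequality for $\chi_h$, and the first assertion, the right-hand side is bounded by $C\rho^{-2}\|v\|_{B_\rho}\|\chi_h\|$. Hence $w_h=R_hw$ for some $w\in V$ with $\|w\|_{H^2}\le C\rho^{-2}\|v\|_{B_\rho}$. From (3.3) and $\|w_h\|\le C\|v\|_{B_\rho}$ we get $\|w\|\le C\|v\|_{B_\rho}$. The Gagliardo–Nirenberg inequality and (3.3) now give

$$\|w_h\|_\infty\le C\|w\|^{1-n/4}\|w\|_{H^2}^{n/4}+Ch^\kappa\|w\|_{H^2}\le C\rho^{-n/2}\|v\|_{B_\rho}.$$

Finally, $w_h=v$ on $B_{\rho/8}$. ∎

**LEMMA 3.2.** *There is an exponent $\theta$, equal to zero in case* (L) *and positive in case* (H)*, with the following property. Let $x\in\Omega$ and $\rho\ge32h$. Let $z\in V$ equal a constant $\lambda$ on $B_\rho(x)\cap\Omega$, where $\lambda=0$ or $B_\rho(x)\subset\Omega_h$. Then*

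$$\|z-R_hz\|_{L^\infty(B_h(x))}\le Ch^2(h/\rho)^\theta\rho^{-n/2}\|\Delta z\|.$$

*Proof.* On $B_\rho(x)$ the function $v=z-R_hz$ coincides with $\lambda-R_hz$, to which Lemma 3.1 applies. Since $\|v\|\le Ch^2\|\Delta z\|$, case (L) follows.

On a convex polytope there is $s\in(0,1/2)$ such that $\|w\|_{H^{2+s}}\le C\|\Delta w\|_{H^s}$ for all $w\in V$ with $\Delta w\in H^s(\Omega)$; see [7]. Let $\eta$ be a cutoff at scale $\rho$, equal to one on $B_{\rho/4}(x)$ and supported in $B_{\rho/2}(x)$. Solve $-\Delta w=\eta^2v$ in $V$. Interpolation between $L^2$ and $H^1$ and Lemma 3.1 give $\|\eta^2v\|_{H^s}\le C\rho^{-s}\|v\|$. As $k\ge2$,

$$\|\eta v\|^2=(\nabla v,\nabla(w-\Pi_hw))\le Ch\|\Delta z\|\,h^{1+s}\rho^{-s}\|v\|\le Ch^4(h/\rho)^s\|\Delta z\|^2.$$

Lemma 3.1 on $B_{\rho/4}(x)$ proves the claim with $\theta=s/2$. ∎

The next lemma compares the Ritz error at a point with the distance of the function from its bound at that point.

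**LEMMA 3.3.** *There is a constant $\Theta\ge256$ with the following property. Put $\rho_j=2^j\Theta h$, and let $j_h\ge0$ be the first index with $\rho_{j_h}\ge4\operatorname{diam}\Omega$. If $z\in V$ and $\|z\|_\infty\le\alpha$, then for every $x\in\Omega$*

$$\max\{|z-R_hz|(x),\,|z-I_hR_hz|(x)\}\le\frac{\alpha-|z(x)|}2+Ch^2\sum_{j=0}^{j_h}2^{-j\theta}b_j(x),$$

*where $b_j(x)=\rho_j^{-n/2}\|\Delta z\|_{B_{6\rho_j}(x)}$.*

*Proof.* We may assume $z(x)\le0$, and we put $m=\alpha+z(x)$. Balls are centered at $x$ unless indicated otherwise. Let $\lambda_j=-\alpha$ if $B_{2\rho_j}\subset\Omega$, and $\lambda_j=0$ otherwise. We claim that

$$\|z-\lambda_j\|_{L^\infty(B_{\rho_j})}\le C(m+\rho_j^2b_j).\tag{3.6}$$

If $B_{2\rho_j}\subset\Omega$, let $U=B_{2\rho_j}$. Otherwise choose $x'\in\Gamma$ with $|x-x'|\le2\rho_j$ and let $U=\Omega\cap B_{4\rho_j}(x')$. On $U$ write $z=z_1+z_2$, with $z_1\in H^1_0(U)$ and $z_2$ harmonic. Then $|z_2|\le\alpha$, and comparison with the Dirichlet problem on a ball gives $|z_1|\le C\rho_j^2b_j$.

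In the first case, Harnack's inequality for $\alpha+z_2\ge0$ proves (3.6). In the second case, convexity shows that $U$ lies in a half ball of radius $4\rho_j$ centered at $x'$, and $z_2$ vanishes on $\Gamma\cap\partial U$. Comparison with the harmonic measure of the spherical boundary of this half ball gives $|z_2(x)|\le(1-c)\alpha$ with $c=c(n)>0$. Hence $c\alpha\le m+|z_1(x)|$, and (3.6) follows from $|z|\le\alpha$.

Let $\eta_j$ be a cutoff at scale $\rho_j$, equal to one on $B_{\rho_j/4}$ and supported in $B_{\rho_j/2}$. Then $w_j=\eta_j(z-\lambda_j)\in V$. Caccioppoli's inequality

$$\|\nabla z\|_{B_{\rho_j/2}}\le C\big(\rho_j^{-1}\|z-\lambda_j\|_{B_{\rho_j}}+\rho_j\|\Delta z\|_{B_{\rho_j}}\big)$$

and (3.6) imply

$$\rho_j^{-n/2}\|\Delta w_j\|\le C(\rho_j^{-2}m+b_j).$$

We have $z=w_0+\sum_{j=1}^{j_h}(w_j-w_{j-1})$. On $B_{\rho_j/8}\cap\Omega$, the $j$th difference equals the constant $\lambda_{j-1}-\lambda_j$. If this constant is nonzero, then $B_{\rho_j}\subset\Omega$, and so $B_{\rho_j/8}\subset\Omega_h$ for large $\Theta$. We apply Lemma 3.2 to the differences and (3.3) to $w_0$. Since $(z-I_hz)(x)=(w_0-I_hw_0)(x)$, we obtain

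$$\|z-R_hz\|_{L^\infty(B_h)}+|z-I_hz|(x)\le C(\Theta^{-\kappa}+\Theta^{-2})m+C\Theta^{n/2}h^2\sum_{j=0}^{j_h}2^{-j\theta}b_j$$

with $C$ independent of $\Theta$. The left-hand side dominates both quantities in the assertion. It remains to fix $\Theta$ so large that the coefficient of $m$ is at most $1/2$. ∎

We now construct the correction $q$ that removes the overshoot of $R_hz$.

**THEOREM 3.4.** *There are constants $C_*\ge1$, $h_0>0$, and $C$ such that the following holds for $h\le h_0$ and $\tau=(C_*h^2\ell_h)^{1/2}$. Let $\alpha>0$, $z\in V$, and $F=Az\in H^1_0(\Omega)$ satisfy*

$$\|z\|_\infty\le\alpha,\qquad\|F\|_\infty\le2\alpha\tau^{-2}.$$

*Then there is $\Psi\in C^2(\bar\Omega)$ with $0\le\Psi\le\alpha/2$ and*

$$\max\{|z-R_hz|,\,|z-I_hR_hz|\}\le\tfrac12(\alpha-|z|)+\Psi\quad\text{in }\Omega,\tag{3.7}$$

*for which $q=\Psi z/\alpha\in V$ satisfies*

$$\|R_hz-q\|_\infty\le\alpha,\qquad\|\nabla q\|+\tau\|q\|_{H^2}\le C\tau^2\|\nabla F\|.\tag{3.8}$$

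*Proof.* We may assume $F\ne0$. Put $\nu=\|\nabla F\|$. Let $\zeta$ be the multiple of $\exp(-\sqrt{1+|x|^2})$ with integral one, and let $\zeta_j=\rho_j^{-n}\zeta(\cdot/\rho_j)$, so that $|\nabla\zeta_j|\le\zeta_j/\rho_j$. Define

$$\beta_j=(\zeta_j*F^2)^{1/2},\qquad\gamma_j=(\zeta_j*|\nabla F|^2)^{1/2}.$$

The function $\beta_j$ is smooth and positive. Moreover, $\|\beta_j\|_{L^p}\le\|F\|_{L^p}$ for $2\le p\le\infty$, and $\|\gamma_j\|\le\nu$. From

$$\beta_j\nabla\beta_j=\zeta_j*(F\nabla F)=\tfrac12\nabla\zeta_j*F^2$$

we get $|\nabla\beta_j|\le\min\{\gamma_j,\beta_j/\rho_j\}$. Differentiating the first equality, with the derivative placed on $\zeta_j$, gives $|\nabla^2\beta_j|\le2\gamma_j/\rho_j$.

Since $\Delta z=c_0z-F$, we have $b_j\le C(\beta_j+\alpha)$. Also, $\sum_{j\le j_h}2^{-j\theta}\le C\ell_h$ in both cases (L) and (H). By Lemma 3.3, (3.7) holds with

$$\Psi=C_1h^2\ell_h\alpha+\Psi_1,\qquad\Psi_1=C_1h^2\sum_{j=0}^{j_h}2^{-j\theta}\beta_j,$$

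where $C_1$ does not depend on $C_*$. We have $\Psi\le C\alpha(h^2\ell_h+C_*^{-1})$. Choose $C_*$, and then $h_0$, so that $\Psi\le\alpha/2$ and $\tau\le1$. Then

$$|R_hz-q|\le\Big(1-\frac\Psi\alpha\Big)|z|+\frac{\alpha-|z|}2+\Psi=\alpha-(\alpha-|z|)\Big(\frac12-\frac\Psi\alpha\Big)\le\alpha.$$

It remains to estimate $q$. The bounds for $\beta_j$ give

$$\|\Psi_1\|_{L^p}\le C\tau^2\|F\|_{L^p}\quad(p\ge2),\qquad\|\nabla\Psi_1\|\le C\tau^2\nu,\qquad\|\nabla^2\Psi_1\|\le Ch\nu\le C\tau\nu.\tag{3.9}$$

For $w\in H^1(\Omega)\cap L^\infty(\Omega)$, testing $Az=F$ with $w^2z$ and using Young's inequality yields

$$\|w\nabla z\|^2\le2\alpha\int_\Omega w^2|F|\,dx+4\alpha^2\|\nabla w\|^2.\tag{3.10}$$

Let $X=\|F\|_{L^3}^3$. With $w=F$ in (3.10), we find

$$X=a(z,F|F|)\le2\nu\|F\nabla z\|+C\alpha\nu^2\le C\nu(\alpha X)^{1/2}+C\alpha\nu^2.$$

Therefore

$$\|F\|_{L^3}^3\le C\alpha\nu^2,\qquad\|F\|_{L^4}^4\le\|F\|_\infty X\le C\alpha^2\tau^{-2}\nu^2.$$

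We combine these bounds with (3.9), Hölder's inequality, and (3.10) for $w=\Psi_1$ and $w=\partial_i\Psi_1$. This gives

$$\begin{aligned}\|\Psi_1\nabla z\|^2&\le C\alpha\tau^4X+C\alpha^2\tau^4\nu^2\le C\alpha^2\tau^4\nu^2,\\ \|\partial_i\Psi_1\nabla z\|^2&\le4\alpha^2\tau^{-2}\|\nabla\Psi_1\|^2+4\alpha^2\|\nabla^2\Psi_1\|^2\le C\alpha^2\tau^2\nu^2,\\ \|\Psi_1F\|&\le C\tau^2\|F\|_{L^4}^2\le C\alpha\tau\nu.\end{aligned}$$

As $A(\Psi_1z)=\Psi_1F-2\nabla\Psi_1\cdot\nabla z-z\Delta\Psi_1$, we conclude that

$$\|\nabla(\Psi_1z)\|+\tau\|A(\Psi_1z)\|\le C\alpha\tau^2\nu.$$

The remaining part of $q$ is $C_1h^2\ell_hz$, whose $H^2$ norm is at most $C\tau^2\nu$. This proves (3.8). ∎

## 4. Error estimates.

We can now prove the main result.

**THEOREM 4.1.** *Assume* (L) *or* (H)*. There is a constant $C$, independent of $h$, $\alpha>0$, and $y_d\in L^2(\Omega)$, such that*

$$\|\bar y-\bar y_h\|^2+|J(\bar u)-J_h(\bar u_h)|\le C\inf_{g\in H^1_0(\Omega)}\big\{\|y_d-g\|^2+h^2\ell_h\|\nabla g\|^2\big\}.\tag{4.1}$$

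*Proof.* Comparison with the zero control bounds the left-hand side by $C\|y_d\|^2$. By Poincaré's inequality, this settles the case $h>h_0$. Let $h\le h_0$, and take $\tau$ from Theorem 3.4. In Steps 1–3 we assume $y_d\in H^1_0(\Omega)$ and put $\nu=\|y_d\|_a$.

*Step 1. Smoothing the adjoint state.* Set

$$f=\bar y-y_d,\qquad z=G_{\tau^2}\bar\varphi,\qquad F=Az=G_{\tau^2}f=\tau^{-2}(\bar\varphi-z).$$

By (2.2), $\|z\|_\infty\le\alpha$ and $\|F\|_\infty\le2\alpha\tau^{-2}$. Since $f-F=\tau^2AF$, Theorem 2.1 and (2.2) give

$$\|\bar y\|_a\le\nu,\qquad\|F\|_a\le\nu,\qquad\|f-F\|\le\tau\nu,\qquad|(\bar y,f-F)|\le\tau^2\nu^2.\tag{4.2}$$

Let $\Psi$ and $q$ be given by Theorem 3.4. For $\mu\in D_h$ write $e_\mu=\|S_h\mu-\bar y\|$. In (3.4) we split $A\bar\varphi=Az+(f-F)$ and use (3.5). The result is

$$J_h(\mu)-J(\bar u)=\tfrac12e_\mu^2+\alpha\|\mu\|_{\mathcal M}+\langle\mu,R_hz\rangle+r_\mu,\tag{4.3}$$

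where

$$r_\mu=(\bar y,f-F)+(S_h\mu-\bar y,f-F)+(c_0S_h\mu,z-R_hz).$$

By (4.2) and (3.3), $|r_\mu|\le C\tau\nu(\tau\nu+e_\mu)$.

*Step 2. Lower bound for the discrete value.* Let $e=\|\bar y_h-\bar y\|$. Because $\|R_hz-q\|_\infty\le\alpha$ and $\bar u_h$ is concentrated at the nodes,

$$\begin{aligned}\alpha\|\bar u_h\|_{\mathcal M}+\langle\bar u_h,R_hz\rangle&\ge\langle\bar u_h,q\rangle=a(\bar y_h,\Pi_hq)\\&=a(\bar y,q)+(\bar y_h-\bar y,Aq)+a(\bar y_h,\Pi_hq-q).\end{aligned}$$

The inverse inequality applied to $\bar y_h-R_h\bar y$ shows that $\|\bar y_h\|_a\le C(\nu+e/h)$. By (3.8), (3.3), and $h\le\tau$, the last three terms are bounded in modulus by $C\tau\nu(\tau\nu+e)$. Thus (4.3) and Young's inequality give

$$J_h(\bar u_h)-J(\bar u)\ge\tfrac14e^2-C\tau^2\nu^2.\tag{4.4}$$

*Step 3. Upper bound for the discrete value.* As in [3], define $\mu\in D_h$ by $\langle\mu,v\rangle=\langle\bar u,I_hv\rangle$ for $v\in C_0(\Omega)$. Then $\|\mu\|_{\mathcal M}\le\|\bar u\|_{\mathcal M}$. For $\psi\in L^2(\Omega)$, (2.4) yields

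$$(S_h\mu-\bar y,\psi)=a\big(\bar y,\,I_h(S_h\psi-I_hS\psi)+I_hS\psi-S\psi\big)\le Ch\nu\|\psi\|.$$

Here we used (3.3) and the bound $\|\nabla I_hv_h\|\le C\|\nabla v_h\|$ on $Y_h$, which follows by scaling. Hence $e_\mu\le Ch\nu$.

Let $\sigma=d\bar u/d|\bar u|\in\{-1,1\}$. We have $\alpha-|z|\le\alpha+\sigma z$ and

$$\Psi=\frac\Psi\alpha(\alpha+\sigma z)-\sigma q\le\frac12(\alpha+\sigma z)-\sigma q.$$

Therefore (3.7) implies $\alpha+\sigma I_hR_hz\le2(\alpha+\sigma z)-\sigma q$. We integrate with respect to $|\bar u|$ and use (2.3), (2.4), (4.2), and (3.8):

$$\alpha\|\mu\|_{\mathcal M}+\langle\mu,R_hz\rangle\le2(\bar y,F-f)-a(\bar y,q)\le C\tau^2\nu^2.$$

By (4.3), $J_h(\bar u_h)-J(\bar u)\le J_h(\mu)-J(\bar u)\le C\tau^2\nu^2$. Together with (4.4), this proves

$$\|\bar y-\bar y_h\|^2+|J(\bar u)-J_h(\bar u_h)|\le Ch^2\ell_h\|\nabla y_d\|^2.\tag{4.5}$$

*Step 4. General data.* Written in terms of the state, the control costs in (1.1) and (3.1) are proper, convex, lower semicontinuous functionals on $L^2(\Omega)$, with value $\infty$ at unreachable states. The maps $y_d\mapsto\bar y$ and $y_d\mapsto\bar y_h$ are their proximal maps. By [12], both are nonexpansive, and the optimal values are differentiable in $y_d$ with gradients $y_d-\bar y$ and $y_d-\bar y_h$.

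Let $e(g)$ and $\mathcal E(g)$ denote $\|\bar y-\bar y_h\|$ and $J(\bar u)-J_h(\bar u_h)$ for the desired state $g$. The gradient of $\mathcal E$ has norm $e$, and $e\le e(g)+2\|y_d-g\|$ on the segment from $g$ to $y_d$. Consequently,

$$e(y_d)^2+|\mathcal E(y_d)|\le C\big(e(g)^2+|\mathcal E(g)|+\|y_d-g\|^2\big).$$

Applying (4.5) to $g\in H^1_0(\Omega)$ completes the proof. ∎

For $0<s\le1$ let $\mathbb H^s$ be the domain of $A^{s/2}$, with norm $\|A^{s/2}\cdot\|$. It equals $H^s(\Omega)$ for $s<1/2$ and $H^s_0(\Omega)$ for $s>1/2$.

**COROLLARY 4.2.** *Assume* (L) *or* (H)*. For every $y_d\in L^2(\Omega)$, the discrete optimal states converge in $L^2(\Omega)$ and the discrete optimal values converge, both uniformly in $\alpha>0$. If $y_d\in\mathbb H^s$, $0<s\le1$, then*

$$\sup_{\alpha>0}\big\{\|\bar y-\bar y_h\|^2+|J(\bar u)-J_h(\bar u_h)|\big\}\le C(h^2\ell_h)^s\|y_d\|^2_{\mathbb H^s}.$$

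*Proof.* The first assertion follows from (4.1) and the density of $H^1_0(\Omega)$ in $L^2(\Omega)$. For the second, take $g=G_ty_d$ with $t=h^2\ell_h$, and use $t\lambda/(1+t\lambda)\le(t\lambda)^s$ on the spectrum of $A$. ∎

*Remark 4.3.* In [3] the discrete tracking term is integrated over $\Omega_h$ only. This changes $J_h$ by the constant $\frac12\|y_d\|^2_{\Omega\setminus\Omega_h}$. Since $\|g\|_{\Omega\setminus\Omega_h}\le\|g-R_hg\|\le Ch\|\nabla g\|$ for $g\in H^1_0(\Omega)$, estimate (4.1) holds with that convention as well.

For fixed $\alpha$, neither a boundary condition nor global smoothness is required of $y_d$.

**THEOREM 4.4.** *Assume* (L) *or* (H)*, and fix $\alpha>0$ and $y_d\in L^2(\Omega)$. Suppose that $y_d\in H^s_{\rm loc}(U)$, $0<s\le1$, for an open set $U\subset\Omega$ containing $\{|\bar\varphi|=\alpha\}$. Then, with a constant that may depend on $\alpha$, $y_d$, $s$, and $U$,*

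$$\|\bar y-\bar y_h\|^2+|J(\bar u)-J_h(\bar u_h)|\le C(h^2\ell_h)^s.$$

*Proof.* It suffices to consider small $h$. Choose $\epsilon\in(0,\alpha)$ such that $K=\{|\bar\varphi|\ge\alpha-\epsilon\}\subset U$, and $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$ and $\chi=1$ near $K$. Put $\psi=(1-\chi)\bar\varphi$ and

$$g=y_d+A\psi=(1-\chi)\bar y+\chi y_d+2\nabla\chi\cdot\nabla\bar\varphi+\bar\varphi\Delta\chi.$$

Since $(1-\chi)\bar u=0$, we have

$$((1-\chi)\bar y,Av)=-(\bar y,2\nabla\chi\cdot\nabla v+v\Delta\chi)\qquad\forall v\in V.$$

The right-hand side is continuous on $H^1_0(\Omega)$. Hence $(1-\chi)\bar y\in H^1_0(\Omega)$, and so $g\in\mathbb H^s$. By (2.1), $\bar u$ is also optimal for the desired state $g$, with adjoint state $\chi\bar\varphi$. We mark the functionals and discrete solutions belonging to $g$ by a tilde.

By Corollary 4.2 and (3.3), the two discrete adjoint states converge uniformly to $\bar\varphi$ and $\chi\bar\varphi$. By (3.2), $\bar u_h$ and $\tilde u_h$ are therefore supported in $K$ for small $h$. They are bounded in $\mathcal M(\Omega)$. Lemma 3.2 with a fixed radius gives $|R_h\psi|\le Ch^2$ on $K$. It follows from (3.5) that $|(S_h\mu,A\psi)|\le Ch^2$ for $\mu\in\{\bar u_h,\tilde u_h\}$.

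With $c=(y_d,A\psi)+\frac12\|A\psi\|^2$, we have $\tilde J(\bar u)=J(\bar u)+c$ and $\tilde J_h(\mu)=J_h(\mu)-(S_h\mu,A\psi)+c$. The optimality of $\bar u_h$ and $\tilde u_h$ yields

$$J_h(\bar u_h)+\tfrac12\|\bar y_h-\tilde y_h\|^2\le J_h(\tilde u_h)\le\tilde J_h(\tilde u_h)-c+Ch^2\le J_h(\bar u_h)+2Ch^2.$$

Thus $\|\bar y_h-\tilde y_h\|^2+|\tilde J_h(\tilde u_h)-c-J_h(\bar u_h)|\le Ch^2$. The assertion follows from Corollary 4.2 applied to $g$. ∎

## 5. Lower bounds.

We first show that the power of $h$ in Corollary 4.2 is optimal on every admissible mesh family. In case (H), that corollary therefore gives the exact worst-case order.

**PROPOSITION 5.1.** *For every $y_d\in L^2(\Omega)$,*

$$\sup_{\alpha>0}\|\bar y-\bar y_h\|\ge\operatorname{dist}_{L^2}(y_d,Y_h),\qquad\sup_{\alpha>0}|J(\bar u)-J_h(\bar u_h)|\ge\tfrac12\operatorname{dist}_{L^2}(y_d,Y_h)^2.$$

*For $0<s\le1$ and every $h$, there is $y_d$ with $\|y_d\|_{\mathbb H^s}=1$ and $\operatorname{dist}_{L^2}(y_d,Y_h)\ge ch^s$.*

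*Proof.* For $v\in C_c^\infty(\Omega)$ we have $J(\bar u)\le\frac12\|v-y_d\|^2+\alpha\|Av\|_{L^1}$. Hence $J(\bar u)\to0$ and $\bar y\to y_d$ as $\alpha\to0$. Since $\bar y_h\in Y_h$, the two inequalities follow.

The span of the first $\dim Y_h+1\le Ch^{-n}$ eigenfunctions of $A$ contains a nonzero function $y_d$ orthogonal to $Y_h$. By Weyl's law the corresponding eigenvalues are at most $Ch^{-2}$, so $\|y_d\|_{\mathbb H^s}\le Ch^{-s}\|y_d\|$. ∎

For linear elements, the maximum norm error of the Ritz projection is known to contain a genuine logarithm [11]. We now use meshes that produce this effect at many points along the support of $\bar u$. It then becomes visible in the $L^2$ error of the state.

**THEOREM 5.2.** *Let $\Omega=(-1,1)^2$, $c_0=0$, $\alpha=1$, and $k=1$. There are $y_d\in C^\infty(\bar\Omega)\cap H^1_0(\Omega)$, a constant $c>0$, and a sequence of meshes of congruent right isosceles triangles with $h\to0$, such that*

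$$\|\bar y-\bar y_h\|^2\ge ch^2|\log h|,\qquad J(\bar u)-J_h(\bar u_h)\ge ch^2|\log h|.$$

*Proof. Step 1. The meshes.* For large $N\in\mathbb N$ put $d=1/N$, $M=\lceil(N\log N)^{1/2}\rceil$, and $\delta=d/M$. Divide each square $(id,(i+1)d)\times(jd,(j+1)d)\subset\Omega$ into $M^2$ squares of side $\delta$. Cut these along the direction $(1,1)$ if $i+j$ is even, and along $(1,-1)$ otherwise. Then $h=\sqrt2\,\delta$. With $E=h^2|\log h|$, we have

$$d^3\asymp E,\qquad\log M\asymp|\log h|.$$

The stiffness matrix is the five-point stencil $L$, with diagonal entry $4$ and neighboring entries $-1$. An interior node $(id,jd)$ belongs to eight triangles if $i+j$ is even and to four if $i+j$ is odd. All other interior nodes belong to six. The nodal basis function at $p$ therefore has integral $\delta^2(1+\sigma_p/3)$, where $\sigma_p=(-1)^{i+j}$ for $p=(id,jd)$ and $\sigma_p=0$ at the other nodes.

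*Step 2. The data.* Choose $\omega\in C_c^\infty(-\frac13,\frac13)$ with $0\le\omega\le1$ and $\omega=1$ on $[-\frac14,\frac14]$. Let $\mu$ be the measure $\omega(x_1)\,dx_1$ on the line $x_2=0$, and put $w=S(S\mu)$. The function $w$ is even in $x_2$. For every $j\ge0$,

$$\Delta^2\partial_1^jw=\partial_2\big(\omega^{(j)}(x_1)1_{\{x_2>0\}}\big).$$

By interior regularity, $\partial_1^jw\in W^{3,p}_{\rm loc}(\Omega)$ for all $p<\infty$. In particular, $w\in C^2(\Omega)$ and $w(\cdot,0)$ is smooth.

Take $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ on $Q=[-\frac34,\frac34]^2$. For $\varepsilon>0$ define

$$\varphi_0=-\chi\,(1-x_2^2),\qquad\varphi_1=\chi\,\big(w-w(x_1,0)\big),\qquad\bar\varphi=\varphi_0+\varepsilon\varphi_1,\qquad y_d=\varepsilon S\mu+\Delta\bar\varphi.$$

Since $|\varphi_1|\le Cx_2^2$, for small $\varepsilon$ we have $-1+x_2^2/2\le\bar\varphi\le1$, with $\bar\varphi=-1$ on $Q\cap\{x_2=0\}$. By (2.1), the optimal control is $\bar u=\varepsilon\mu$.

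In $Q$ we have $y_d=2-\varepsilon\partial_1^2w(x_1,0)$, and outside $\operatorname{supp}\mu$ all terms defining $y_d$ are smooth. Near $\Gamma$, $y_d=\varepsilon S\mu$ is harmonic with zero boundary values, so it extends smoothly by odd reflection. Thus $y_d\in C^\infty(\bar\Omega)\cap H^1_0(\Omega)$.

*Step 3. The Ritz projection of $\bar\varphi$.* On the grid $\delta\mathbb Z^2$, the equation $L\Xi=\sigma$ has the $2d$-periodic solution

$$\Xi(p)=\sum_m\frac{e^{\mathrm i\pi m\cdot p/d}}{M^2\lambda_m},\qquad\lambda_m=4\sin^2\frac{\pi m_1}{2M}+4\sin^2\frac{\pi m_2}{2M}.$$

The sum runs over the pairs of odd integers in $(-M,M]^2$. Since $M^2\lambda_m\asymp|m|^2$, Parseval's identity shows that the mean square of $\Xi$ over a period is bounded. Moreover, $\Xi(P_i)\ge c\log M$ at the points $P_i=(2id,0)$.

Let $X_i=P_i+(d/2,0)$ and $U_i=B_{d/16}(X_i)$. As $L\Xi=0$ in $B_{d/2}(X_i)$, Lemma 3.1 gives $|\Xi|\le C$ at the nodes of $U_i$.

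Put $\xi=R_h\varphi_0-I_h\varphi_0$. Since $\varphi_0=-1+x_2^2$ in $Q$, Step 1 gives

$$(L\xi)_p=-2\delta^2(1+\sigma_p/3)+2\delta^2=-\tfrac23\delta^2\sigma_p$$

at every node whose patch lies in $Q$. The function $\xi+\frac23\delta^2\Xi$, interpolated linearly, is thus discrete harmonic there, and its $L^2$ norm is $O(h^2)$. By Lemma 3.1 it is $O(h^2)$ uniformly on $[-\frac12,\frac12]^2$. We also have the classical estimate $\|\varphi_1-R_h\varphi_1\|_\infty\le CE\|\varphi_1\|_{W^{2,\infty}}$; see [14]. At the nodes of $[-\frac12,\frac12]^2$, therefore,

$$R_h\bar\varphi=\bar\varphi-\tfrac23\delta^2\Xi+O(h^2+\varepsilon E).$$

It follows that there is $\gamma>0$, independent of $\varepsilon$, such that for small $\varepsilon$ and large $N$, within this square,

$$R_h\bar\varphi(P_i)\le-1-2\gamma E,\qquad R_h\bar\varphi(p)\ge-1+\tfrac12p_2^2-\gamma E\quad\text{for nodes }p\in U_i.\tag{5.1}$$

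*Step 4. The optimal value.* Let $W_i=[2id,(2i+2)d]\times[-d,d]$. For $v\in H^2(\Omega)$, let $\mathcal Iv$ be the piecewise linear interpolant of $v(\cdot,0)$ at the points $P_i$, and let $g_i(v)$ be the mean of $\partial_2v$ over $[P_i,P_{i+1}]$. The Bramble–Hilbert lemma gives

$$|v(x)-\mathcal Iv(x_1)-g_i(v)x_2|\le Cd\|\nabla^2v\|_{W_i}\qquad\text{for }x\in W_i\subset\Omega.\tag{5.2}$$

Define $u'\in D_h$ by $\langle u',v\rangle=\langle\bar u,\mathcal Iv\rangle$. This measure is nonnegative, is carried by the points $P_i$ with $|P_i|\le1/2$, and has mass between $\varepsilon/2$ and $\varepsilon$. Summing (5.2) over $O(1/d)$ squares yields $|\langle\bar u-u',v\rangle|\le C\varepsilon d^{3/2}\|v\|_{H^2}$. Hence $\|S_hu'-\bar y\|\le C\varepsilon(d^{3/2}+h)$. By (3.4), (3.5), and (5.1),

$$J_h(\bar u_h)-J(\bar u)\le J_h(u')-J(\bar u)\le C\varepsilon^2E-\varepsilon\gamma E.$$

We now fix $\varepsilon$ small enough, independently of $N$. This proves the assertion on the value.

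*Step 5. The optimal state.* Put $e=\|\bar y_h-\bar y\|$ and $\psi=S(\bar y_h-\bar y)$. Then $\bar\varphi_h=R_h\bar\varphi+R_h\psi$. By (3.3) and Theorem 4.1,

$$\|\psi-R_h\psi\|_\infty\le Che\le\gamma E/4$$

for large $N$. Consider the indices $i$ with $[P_i,P_{i+1}]\subset[-\frac14,\frac14]\times\{0\}$. There are at least $c/d$ of them. By (3.2) and (5.1), $\psi\ge7\gamma E/4$ at $P_i$ and $P_{i+1}$.

Suppose first that $\bar u_h$ has a positive atom at some $p\in U_i$. Then $\bar\varphi_h(p)=-1$, and (5.1) gives $\psi(p)\le5\gamma E/4-p_2^2/2$. By (5.2),

$$\frac{\gamma E}2\le\mathcal I\psi(p_1)-\psi(p)-\frac{p_2^2}2\le\frac12g_i(\psi)^2+Cd\|\nabla^2\psi\|_{W_i}.$$

As $E^2/d^2\asymp dE$, this implies

$$\|\partial_2\psi\|^2_{L^2([P_i,P_{i+1}])}+\|\nabla^2\psi\|^2_{W_i}\ge cdE.$$

Otherwise $\bar u_h\le0$ on $U_i$. Take a cutoff $\eta$ at scale $d$, supported in $U_i$ and equal to one on $B_{d/32}(X_i)$. Then

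$$cd\le\langle\bar u-\bar u_h,\eta\rangle=(\bar y-S\bar u_h,-\Delta\eta)\le Cd^{-1}\|\bar y-S\bar u_h\|_{W_i},$$

and so $\|\bar y-S\bar u_h\|^2_{W_i}\ge cd^4\ge cdE$.

We sum over $i$ and use the trace theorem and $\|S\bar u_h-\bar y_h\|\le Ch\|\bar u_h\|_{\mathcal M}\le Ch$. This gives

$$cE\le C\|\psi\|_{H^2}^2+\|\bar y-S\bar u_h\|^2\le C(e^2+h^2).$$

Since $h^2=o(E)$, the assertion on the state follows. ∎

## 6. Conclusion.

On convex domains and quasi-uniform meshes, the discretization of (1.1) by nodal Dirac measures converges uniformly in the cost parameter, at a rate controlled by the smoothness of the desired state. For data in $H^1_0(\Omega)$, linear elements give the order $h|\log h|^{1/2}$ for the state. In two dimensions this cannot be improved on general quasi-uniform meshes, even for smooth data. On convex polytopes, elements of degree at least two give the order $h$, which is the best possible order uniform in $\alpha$ for this class of data.

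## REFERENCES

[1] H. Brezis and G. Stampacchia, *Sur la régularité de la solution d'inéquations elliptiques*, Bull. Soc. Math. France, 96 (1968), pp. 153–180.

[2] L. A. Caffarelli, *The obstacle problem revisited*, J. Fourier Anal. Appl., 4 (1998), pp. 383–402.

[3] E. Casas, C. Clason, and K. Kunisch, *Approximation of elliptic control problems in measure spaces with sparse solutions*, SIAM J. Control Optim., 50 (2012), pp. 1735–1752.

[4] E. Casas, M. Mateos, and B. Vexler, *New regularity results and improved error estimates for optimal control problems with state constraints*, ESAIM Control Optim. Calc. Var., 20 (2014), pp. 803–822.

[5] C. Clason and K. Kunisch, *A duality-based approach to elliptic control problems in non-reflexive Banach spaces*, ESAIM Control Optim. Calc. Var., 17 (2011), pp. 243–266.

[6] P. G. Ciarlet, *The Finite Element Method for Elliptic Problems*, North-Holland, Amsterdam, 1978. (General reference for the standard finite element estimates of section 3.)

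[7] M. Dauge, *Elliptic Boundary Value Problems on Corner Domains*, Lecture Notes in Math. 1341, Springer, Berlin, 1988.

[8] A. Demlow, J. Guzmán, and A. H. Schatz, *Local energy estimates for the finite element method on sharply varying grids*, Math. Comp., 80 (2011), pp. 1–9.

[9] F. Fuica, E. Otárola, and A. J. Salgado, *An a posteriori error analysis of an elliptic optimal control problem in measure space*, arXiv:1806.04833, 2018.

[10] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, Boston, 1985.

[11] R. Haverkamp, *Eine Aussage zur $L_\infty$-Stabilität und zur genauen Konvergenzordnung der $H^1_0$-Projektionen*, Numer. Math., 44 (1984), pp. 393–405.

[12] J.-J. Moreau, *Proximité et dualité dans un espace hilbertien*, Bull. Soc. Math. France, 93 (1965), pp. 273–299.

[13] K. Pieper and B. Vexler, *A priori error analysis for discretization of sparse elliptic optimal control problems in measure space*, SIAM J. Control Optim., 51 (2013), pp. 2788–2808.

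[14] A. H. Schatz, *A weak discrete maximum principle and stability of the finite element method in $L_\infty$ on plane polygonal domains. I*, Math. Comp., 34 (1980), pp. 77–91.

[15] A. H. Schatz and L. B. Wahlbin, *Interior maximum norm estimates for finite element methods*, Math. Comp., 31 (1977), pp. 414–442.

[16] J. Wang and B. J. Lucier, *Error bounds for finite-difference methods for Rudin–Osher–Fatemi image smoothing*, SIAM J. Numer. Anal., 49 (2011), pp. 845–868.
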